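\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\vn}{\mathbf n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\upar}[1]{\paragraph{\underline{#1}}}

\title{The Value of a Test Market under the Bass Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrawal, Yin and Zeevi showed that pricing a new product for $m$ customers, under a stochastic Bass model with unknown parameters, costs regret $\tilde\Theta(m^{2/3})$. We ask whether a test market can reduce this cost. The customers are divided into regions with common parameters, separate word of mouth and a common deadline. The answer depends on how the seller can push one region ahead of the others. If prices are bounded below by a constant, every division into at most $m^{2/3}$ regions has minimax regret $\Theta(m^{2/3})$. With free samples, one test market of the right size gives $\Theta((m\log m)^{1/2})$. With unrestricted subsidies it gives $\Theta((m\log m)^{2/5})$, and the best size is of order $m^{2/5}(\log m)^{-3/5}$.

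More generally, under unrestricted subsidies we determine the minimax regret up to constant factors for every list of region sizes that are all at least $\sqrt{\log m}$. For equal regions we determine it up to logarithmic factors for every number of regions and every cap on the subsidy. The lower bounds hold for arbitrary adaptive policies, including those that delay the launch in some regions.
\end{abstract}

\section{Introduction}

\upar{Background and motivation}
In the Bass model \cite{bass}, with the price response of Robinson and Lakhani \cite{rl}, a market of $m$ customers buys at rate $me^{-p}(\alpha+\beta x)(1-x)$. Here $p$ is the price and $x$ is the fraction that has already adopted. Agrawal, Yin and Zeevi \cite{ayz} studied a seller who has to learn $(\alpha,\beta)$ while selling. They gave an algorithm with regret $\tilde O(m^{2/3})$ and, under two restrictions on the policy, a lower bound of $\Omega(m^{2/3})$.

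Their lower bound has an unusual source. The right launch price depends on the imitation coefficient $\beta$, but $\beta$ cannot be measured until enough customers have adopted. The seller must pass through the uninformative states on the way to the informative ones, and must take the whole market along.

Firms have a familiar response, which is to try the product in one city. A small city can reach a high adoption level after few sales. On the other hand, under the Bass model it diffuses no faster than a large country, and the selling season runs down during the test. So it is not clear whether a test market improves the order of the regret, or how large it should be. To our knowledge these questions have not been studied.

\upar{The proposed model and main problem studied}
We divide the $m$ customers into $K$ regions of sizes $n_1,\dots,n_K$. Each region is a copy of the stochastic model of \cite{ayz}, with its own price and its own word of mouth. The unknown parameters and the horizon are shared. We compare three ways to advance a region: prices above a fixed floor; free samples, which create adopters at a fixed cost each; and subsidies, that is, negative prices net of production cost. Regret is measured against a seller who knows the parameters. Cutting a market in two changes that seller's revenue by only $O(\log m)$, so the gains from one test market are gains in learning.

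\upar{Main contributions}
The minimax regret with one test market of the best size is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Instrument & Size of the test market & Minimax regret\\
\midrule
Prices above a fixed floor & any & $\Theta(m^{2/3})$\\
The same, with free samples & $(m\log m)^{1/2}$ & $\Theta((m\log m)^{1/2})$\\
Unrestricted subsidies & $m^{2/5}(\log m)^{-3/5}$ & $\Theta((m\log m)^{2/5})$\\
\bottomrule
\end{tabular}
\end{center}
No division into regions of at least $m^{1/3}$ customers improves any row. The last row needs a subsidy of only $O(\log m)$ per test customer.

That row is a case of a formula for arbitrary region sizes, equation \eqref{eq:Phi}. The formula is sharp up to constants when all $n_k\ge\sqrt{\log m}$, and up to a factor $\log m$ otherwise. We also interpolate between the first and last rows. With $K$ equal regions and prices at least $-b$, the minimax regret is $\tilde\Theta(r)$, where $L=e^b$ and
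\begin{equation}\label{eq:r}
r=\min\Big\{\Big(\frac mL\Big)^{2/3},\frac m{\sqrt{KL}}\Big\}
+\frac{m^{2/3}}{K^{4/9}}
+\min\Big\{m^{2/5},\Big(\frac{m^2}K\Big)^{1/3}\Big\}.
\end{equation}
The first term dominates when the test cannot be run quickly enough, and the second when the regions are too large to test cheaply. Precise statements are Theorems \ref{thm:up} and \ref{thm:low} and Corollary \ref{cor:one}.

\upar{Other related work}
The closest work is \cite{ayz}. From it we take the model, the plug-in use of an optimal price curve, and the comparison of two values of $\beta$ at low adoption. In a single market the first $d$ customers reveal the same information under every policy. With several regions the seller chooses adaptively where to buy information, and the main task in our lower bound is to limit how much a given regret can buy.

Zhang, Ahn and Uichanco \cite{zau} study maximum likelihood pricing in a single Markovian Bass market and state logarithmic regret bounds; a preliminary version is discussed in \cite{ayz}. For the minimax criterion used here, Theorem \ref{thm:low} excludes such rates. Baek et al.\ \cite{baek} prove estimation lower bounds for an uncontrolled diffusion, where information also grows as the cube of the number of adopters.

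The marketing literature compares sequential with simultaneous launches \cite{kmm,bhalla}, allocates effort among regions \cite{lmp}, and optimizes free sampling \cite{jmm}. Its subject is the effect of these choices on adoption and profit, and it gives no regret bounds. For a choice between two treatments in a stationary population of size $m$, the best test has size of order $\sqrt m$ \cite{csb,fb}. Data sharing across products or stores \cite{bsz,bju} and the concentration of price tests in a few regions \cite{cadahia} have been studied without diffusion. Coordinated exploration of parallel copies of an environment appears in concurrent reinforcement learning \cite{dvr}.

\section{Problem formulation and preliminaries}

\upar{The stochastic model and problem primitives}
The horizon is fixed, and we rescale time so that it is $[0,1]$. The parameter $\theta=(\alpha,\beta)$ lies in a known rectangle $\Theta=[\underline\alpha,\bar\alpha]\times[\underline\beta,\bar\beta]$, with $0<\underline\alpha\le\bar\alpha$ and $0\le\underline\beta<\bar\beta$. Put $\phi=\bar\alpha+\bar\beta$. The sizes $\vn=(n_1,\dots,n_K)$ are known integers with sum $m$ and minimum $n_{\min}\ge2$.

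Let $D_k(t)$ be the number of adopters in region $k$, initially zero. Purchases there form a point process with intensity
\[
\lambda_k(t)=e^{-p_k(t)}h_k(D_k(t-)),\qquad h_k(d)=(\alpha+\beta d/n_k)(n_k-d).
\]
A policy chooses predictable prices $p_k(t)\in[-b,\infty]$ from the history of all regions, and may randomize. The price $\infty$ closes a region and earns nothing. If $b=\infty$, we require only that each policy is bounded below by some number, which may depend on $\vn$. Revenue is the sum of the prices paid.

In the variant with free samples, the seller may also raise any $D_k<n_k$ by one, at any time and as often as desired, at a cost of $\chi$ each. We call this a \emph{gift}. Gifts are excluded unless we say otherwise.

\upar{The optimal policy with known parameters}
Consider a region of size $n$, with $d$ adopters and remaining time $\tau$, and drop the index $k$. Define
\begin{equation}\label{eq:Z}
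Z(d,\tau)=\sum_{j=0}^{n-d}\frac{(\tau/e)^j}{j!}\prod_{i=0}^{j-1}h(d+i),\qquad V=\log Z,
\end{equation}
and, for $d<n$,
\[
p^*(d,\tau;\theta)=1+V(d,\tau)-V(d+1,\tau),\qquad \lambda^*(d,\tau)=h(d)e^{-p^*}.
\]
Put $\lambda^*(n,\tau)=0$. Lemma \ref{lem:id} will show that $V$ is the optimal revenue and $p^*$ the optimal price. Since regions may be small, we need bounds on $p^*$ that are uniform in $n$. The proofs for this section are in Appendix \ref{app:opt}.

\begin{lemma}[Regularity of the optimal price]\label{lem:price}
There are $P,C,c>0$ and $x_0\in(0,1/4]$, depending only on $\Theta$, such that for all $n\ge2$, $d<n$, $\tau\in(0,1]$ and $\theta\in\Theta$:
\begin{enumerate}
\item[(a)] $\lambda^*\le\phi n$, $|p^*|\le P$ and $|\nabla_\theta p^*|\le C$;
\item[(b)] $\partial_\beta p^*\le-c$ if $d\le x_0n$ and $\tau\ge1/2$;
\item[(c)] $p^*\ge0$ if $\beta\le8\alpha$.
\end{enumerate}
\end{lemma}

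Let $b_0$ be the least nonnegative number such that $p^*\ge-b_0$ in all these cases. We assume $b\ge b_0$ and $\chi>1+b_0$, so that an informed seller is not constrained by the floor and has no use for gifts. By part (c), the floor $b=0$ is allowed whenever $\bar\beta\le8\underline\alpha$.

\upar{Regret}
The regret of a policy at $\theta$ is $\sum_kV_k(0,1)$ minus its expected revenue, net of the cost of gifts. Let $\cR_b(\vn)$ be the infimum over policies of the supremum of the regret over $\Theta$. Let $\cR^{\rm gift}_b(\vn)$ be the same quantity when gifts are allowed. Write $\ell(a,a')=a\log(a/a')-a+a'\ge0$, with $\ell(0,a')=a'$.

\begin{lemma}[Regret identity]\label{lem:id}
The regret of any policy equals $\sum_kR_k$, where
\[
R_k=\E\int_0^1\ell(\lambda_k,\lambda_k^*)\,dt+\E\sum_{\text{gifts in region }k}(\chi-1+p_k^*)
\]
and starred quantities are evaluated at the current state. For $t\le1$ and any nondecreasing $f\ge0$,
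\begin{equation}\label{eq:young}
\E\int_0^tf(D_k(w))\lambda_k(w)\,dw\le R_k+\phi n_kt\,\E\big[e^{f(D_k(t))}-1\big].
\end{equation}
In particular, the expected number of purchases in region $k$ by time $t$ is at most $R_k+2\phi n_kt$.
\end{lemma}

We claim no novelty for the identity. Formula \eqref{eq:Z} is of the type found by Gallego and van Ryzin \cite{gvr} for exponential demand; see also \cite{zau}. The relative entropy loss is familiar from linearly solvable control \cite{todorov}, and is the stochastic counterpart of the ``disadvantage'' in \cite{ayz}.

\upar{The rate for arbitrary region sizes}
For $I\ge1$ and $B>0$ define
\begin{gather*}
W(I)=\min\Big\{\Big(\frac mI\Big)^{2/3},\frac m{\sqrt{KI}}\Big\},\qquad
\Lambda(B)=1+\log\frac{m^{2/3}}B,\\
H(B)=\max\Big\{\sum_kn_kv_k^3:\ v\in[0,1]^K,\ \sum_kn_kv_k\le B\Big\}.
\end{gather*}
Informally, $B$ subsidized sales buy information $H(B)$ at a cost of $\Lambda(B)$ each, and $W(I)$ is the regret of a launch that starts with information $I$. Clearly
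\begin{equation}\label{eq:H}
H(B)\le B,\qquad H(B)\le H(aB)\le a^3H(B)\quad(a\ge1),
\end{equation}
so $H$ is continuous. On $(0,m^{2/3}]$ the function $B\Lambda(B)$ increases strictly from $0$ to $m^{2/3}$. Hence exactly one $B^*$ in this interval satisfies
\begin{equation}\label{eq:Phi}
B^*\Lambda(B^*)=W(1+H(B^*))=:\Phi(\vn).
\end{equation}
Since $H(B^*)\le B^*\le\Phi$, we have $\Phi\ge W(1+\Phi)$. For large $m$ this gives
\begin{equation}\label{eq:Phibasic}
\Phi\ge c\min\{m^{2/5},(m^2/K)^{1/3}\}\ge cm^{1/3},\qquad 1\le\Lambda(B^*)\le\log m\le B^*.
\end{equation}

\upar{Notation conventions}
The positive constants $c,C$ may change from line to line. They depend only on $\Theta$, except in statements about gifts, where they may also depend on $b$ and $\chi$. The symbol $\asymp$ means equality up to such constants. Throughout, $m$ exceeds a constant of the same kind.

\section{Algorithm Description}

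\upar{Algorithm outline}
Price only changes the speed of a region's diffusion. By the random time change for counting processes \cite[Chapter 6]{ek}, we may write
\[
D_k(t)=N_k\Big(\int_0^te^{-p_k(w)}\,dw\Big),
\]
where the $N_k$ are independent pure birth processes with rates $h_k$. We call the integral the \emph{clock} of region $k$. The seller knows the clock, and so observes $N_k$ up to its current reading.

A \emph{pilot} assigns to each region a finite speed $A_k\in[1,e^b]$ and a duration $t_k\ge0$, with $v_k:=A_kt_k\le1$. A region outside the pilot has $A_k=1$ and $t_k=0$. Each region runs at its assigned speed until time $t_k$, and then follows the optimal price for the current estimate. Because $p^*\le P$, its clock at time $t$ is at least $e^{-P}u_k(t)$, where
\[
u_k(t)=\max\{t,\ \min(A_kt,v_k)\}.
\]
The algorithm uses only data whose availability is guaranteed by this bound. Its observation windows are therefore deterministic, although its prices are adaptive.

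\begin{algorithm}[ht]
\textbf{Input:} a pilot $(A_k,t_k)_{k\le K}$. Set $\kappa=\min\{e^{-P},u_0\}$, with $u_0$ from Lemma \ref{lem:est}.\\
Initialize $\hat\theta$ at any point of $\Theta$.\\
At each time $t=2^{-j}$, $1\le j\le\lceil\log_2m\rceil$, recompute $\hat\theta$ by \eqref{eq:est} with windows $u_k=\kappa u_k(t)$.\\
In region $k$, post $-\log A_k$ until time $t_k$, and $p_k^*(D_k(t-),1-t;\hat\theta)$ afterwards.
\caption{Pricing with a pilot}\label{alg}
\end{algorithm}

\upar{Estimation details}
The intensity of $N_k$ is $(n_k-N_k)\zeta_k^\top\theta$, where $\zeta_k(w)=(1,N_k(w-)/n_k)^\top$. Given windows $[0,u_k]$, we use least squares:
\begin{equation}\label{eq:est}
M=\sum_k\int_0^{u_k}(n_k-N_k)\zeta_k\zeta_k^\top dw,\quad
U=\sum_k\int_0^{u_k}\zeta_k\,dN_k,\quad
\hat\theta=\operatorname{proj}_\Theta(M^{-1}U).
\end{equation}
If $M$ is singular, $\hat\theta$ is any fixed point of $\Theta$.

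\begin{lemma}[Estimation error]\label{lem:est}
There is $u_0\in(0,1]$, depending only on $\Theta$, such that the following hold for deterministic $u_k\in(0,u_0]$.
\begin{enumerate}
\item[(a)] If all $N_k(0)=0$, then $\E|\hat\theta-\theta|^2\le C/\big(1+\sum_k(n_ku_k^3+u_k^2)\big)$.
\item[(b)] If $K=2$, $n_1\le n_2$, $N_1(0)=\lfloor n_1/2\rfloor$, $N_2(0)=0$ and $u_1=u_2=u$, then $\E|\hat\theta-\theta|^2\le C/(1+n_1u)$.
\end{enumerate}
\end{lemma}

\section{Regret Upper Bound}

\begin{theorem}[Regret upper bound]\label{thm:up}
Let $b\ge b_0$.
\begin{enumerate}
\item[(a)] For every $\vn$, $\cR_b(\vn)\le C\min\{m^{2/3},m/\sqrt K\}$.
\item[(b)] For every $\vn$, $\cR_\infty(\vn)\le C\Phi(\vn)$.
\item[(c)] For equal regions, $\cR_b(\vn)\le Cr\log^2m$, with $r$ as in \eqref{eq:r}.
\item[(d)] For $s=\lceil\sqrt{m\log m}\rceil$, $\cR_b^{\rm gift}(s,m-s)\le C\sqrt{m\log m}$.
\end{enumerate}
\end{theorem}

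\upar{Proof Intuition}
A purchase at adoption level $x$ carries information of order $x^2$ about $\beta$. Under ordinary pricing, large regions have together made about $mt$ sales by time $t$, at levels of about $t$. Revenue is then lost at rate $m/(1+mt^3)$, which integrates to $m^{2/3}$.

A subsidy of order $\log m$ takes a region of size $s$ to a constant adoption level almost at once. The information becomes $s+mt^3$, and the regret becomes $s\log m+(m/s)^{2/3}$. Gifts reach the same level at cost $O(s)$, but a gift involves no customer decision and reveals nothing. The seller must wait for the purchases that follow. The information is then $st+mt^3$, and the regret is about $s+(m/s)\log m$.

\upar{Proof Outline}
The details are in Appendix \ref{app:up}.

\paragraph{Step 1 (Estimation).}
Lemma \ref{lem:est} bounds the mean squared error at time $t$ by $C/(1+\cI(t))$, where
\[
\cI(t)=\sum_k\big(n_ku_k(t)^3+u_k(t)^2\big)\ge mt^3+Kt^2.
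\]
The quadratic term comes from small regions in which a first customer happens to arrive early.

\paragraph{Step 2 (The regret of a pilot).}
The regret identity turns this into a bound for every pilot.

\begin{lemma}\label{lem:pilot}
The regret of Algorithm \ref{alg} is at most
\[
C\Big(1+\sum_kn_kv_k\log(eA_k)+m\int_0^1\frac{dt}{1+\cI(t)}\Big).
\]
\end{lemma}

\paragraph{Step 3 (Choosing the pilot).}
Part (a) uses no pilot. Part (b) uses a maximizer for $H(B^*)$ and finishes at time $B^*/m$. Under a cap on the subsidy a few regions may not deliver information soon enough, so in part (c) we subsidize all regions at first and drop them one by one. Part (d) replaces the pilot by gifts at time zero.

\section{Regret Lower Bound}

\begin{theorem}[Regret lower bound]\label{thm:low}
Let $b\ge b_0$.
\begin{enumerate}
\item[(a)] For every $\vn$, $\cR_b(\vn)\ge ce^{-b}\min\{m^{2/3},m/\sqrt K\}$.
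\item[(b)] For every $\vn$, $\cR_\infty(\vn)\ge c\,\Phi(\vn)\min\{1,n_{\min}^2/\log m\}$.
\item[(c)] For equal regions, $\cR_b(\vn)\ge cr/\log m$.
\item[(d)] For fixed $b<\infty$ and every $\vn$ with $K\le m^{3/4}$, $\cR_b^{\rm gift}(\vn)\ge c\sqrt{m\log m}$.
\end{enumerate}
\end{theorem}

\upar{Lower bound implications}
The two theorems give the regret of a subsidized test market as a function of its size.

\begin{corollary}[One test market]\label{cor:one}
For $\sqrt{\log m}\le s\le m/2$,
\[
\cR_\infty(s,m-s)\asymp(m/s)^{2/3}+m^{2/9}s^{4/9}\log^{2/3}(m/s).
\]
The minimum has order $(m\log m)^{2/5}$ and is attained at $s\asymp m^{2/5}(\log m)^{-3/5}$. Every $\vn$ with $n_{\min}\ge m^{1/4}$ has $\cR_\infty(\vn)\ge c(m\log m)^{2/5}$.
\end{corollary}

For $K=m^\gamma$ equal regions and unrestricted subsidies, the regret exponent has three phases. It equals $2/3-4\gamma/9$ for $\gamma\le3/5$, stays at $2/5$ for $3/5\le\gamma\le4/5$, and equals $(2-\gamma)/3$ for $\gamma\ge4/5$. At $K=m^{3/5}$ a cap $b$ gives $r\asymp m^{2/3}e^{-2b/3}+m^{2/5}$, so the full benefit is reached at $b\approx\frac25\log m$. Our policies open all regions at time zero, whereas the lower bounds allow regions to be closed. Delaying the main launch therefore improves none of these exponents.

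\upar{Proof Intuition}
Until the seller can tell $\beta$ from $\beta+\epsilon$, most of the market is mispriced by about $\epsilon$ under one of the two values. More information requires some regions to run ahead of schedule, and the regret identity charges for that. Regions also run ahead by chance, however, and a policy can select them. The charge must therefore be made adaptively.

\upar{Proof Outline}
Fix a policy and let $R$ be its worst-case regret. Fix $\alpha=\underline\alpha$ and let $\beta$ vary. Define the observed information
\[
Q(t)=\sum_k\ \sum_{\text{purchases in region $k$ at times }w\le t}\big(D_k(w-)/n_k\big)^2.
\]
The proofs of the following steps are in Appendix \ref{app:low}.

\paragraph{Step 1 (Little information forces regret).}
Let $\cL_\beta(t)=\sum_k\int_{t/2}^t\ell(\lambda_k,\lambda_k^*)\,dw$, computed with parameter $\beta$ from the observed prices and states.

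\begin{lemma}\label{lem:test}
Suppose $R\le m^{2/3}$, $t\le2m^{-1/9}$, $I\ge1$, and $\PP_\beta(Q(t)\le I)\ge7/8$ for all $\beta$. Then, with or without gifts,
\[
\int_{\underline\beta}^{\bar\beta}\E_\beta\cL_\beta(t)\,d\beta\ge c\,\frac{mt}I,
\qquad\text{and hence}\qquad R\ge c\,\frac{mt}I.
\]
\end{lemma}

\paragraph{Step 2 (The information that regret can buy).}
This is the main step. It places no limit on subsidies.

\begin{lemma}\label{lem:budget}
Let $I=1+H(B^*)$ and $t=\min\{(I/m)^{1/3},(I/K)^{1/2}\}$. If $R\le B^*\min\{\Lambda(B^*),n_{\min}^2\}$, then $\PP_\beta(Q(t)\le CI)\ge7/8$ for all $\beta$.
\end{lemma}

\paragraph{Step 3 (The information available under a price floor).}
A floor also limits how quickly information can arrive.

\begin{lemma}\label{lem:floor}
Let $L=e^b<\infty$. Without gifts,
\[
\E Q(t)\le C(R+mt)(Lt)^2+C\min\{K(Lt)^2,\ (R+mt)Lt/n_{\min}\}.
\]
With gifts and fixed $b$, $\E Q(t)\le C(Rt+mt^3+Kt^2)$.
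\end{lemma}

\paragraph{Step 4 (Combining the bounds).}
Parts (a)--(c) apply Lemma \ref{lem:test} at a well chosen time. Part (d) applies it on order $\log m$ disjoint time intervals and adds the losses.

\section{Conclusions}

The $m^{2/3}$ cost of learning the Bass model persists for as long as the customers move through the diffusion together. A test market lowers it if the seller can push that market far ahead of the rest. Subsidies do better than free samples because the push itself produces data.

Logarithmic gaps remain for growing finite subsidy caps and for regions with fewer than $\sqrt{\log m}$ customers. The exponent $2/5$ is proved for the exponential price response, under which a speed $A$ costs $\log A$ per customer; the free-sample result uses only bounded prices. Other price responses, word of mouth that crosses borders, and test markets whose parameters differ from those of the main market are left open.

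\appendix

\section{Properties of the Optimal Policy}\label{app:opt}

We repeatedly use that $h$ is $\phi$-Lipschitz and that $\alpha(n-d)\le h(d)\le\phi(n-d)$. Differentiating \eqref{eq:Z} gives, for $d<n$,
\begin{equation}\label{eq:dZ}
\partial_\tau Z(d,\tau)=h(d)Z(d+1,\tau)/e,\qquad\text{so}\qquad\partial_\tau V=\lambda^*.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:price}]
Let $J$ take the value $j$ with probability proportional to the $j$th term of \eqref{eq:Z}. Put $\mu=\mu_d=\E J$ and $g(j)=(\tau/e)h(d+j)$. Then \eqref{eq:dZ} gives $\lambda^*=\mu/\tau$ and $\E[J(J-1)]=\mu_d\mu_{d+1}$. Comparing consecutive terms of \eqref{eq:Z} gives, for any $f$,
\begin{equation}\label{eq:stein}
\E[Jf(J)]=\E[g(J)f(J+1)].
\end{equation}
In particular $\E g(J)=\mu$ and $\E[g(J)J]=\E[J(J-1)]$.

(a) From $(\tau/e)\alpha(n-d-\mu)\le\E g(J)\le(\tau/e)\phi(n-d)$ we get
\begin{equation}\label{eq:lam}
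\frac{\alpha(n-d)}{e+\phi}\le\lambda^*\le\frac{\phi(n-d)}e.
\end{equation}
Thus $p^*=\log(h(d)/\lambda^*)$ is bounded.

Next put $\omega=\alpha+\beta(d+J)/n$, so that $g(J)=(\tau/e)\omega(n-d-J)$. Under the law reweighted by $\omega$, the variables $J$ and $n-d-J$ have nonpositive covariance. This says that $\E[g(J)J]\,\E\omega\le\mu\,\E[\omega J]$. Substitute $\E[g(J)J]=\Var J+\mu^2-\mu$ and $\E[\omega J]=\mu\E\omega+(\beta/n)\Var J$, and use $\E\omega\ge\alpha+\beta\mu/n$. We obtain
\[
\Var J-\mu\le\frac{\beta\mu/n}{\alpha+\beta\mu/n}\Var J,\qquad\text{so}\qquad\Var J\le\phi\mu/\alpha.
\]
Let $\partial$ denote $\partial_\alpha$ or $\partial_\beta$, and let $S(j)=\sum_{i<j}\partial\log h(d+i)$. Then $\partial\mu=\Cov(J,S(J))$. The increments of $S$ lie in $[0,1/\alpha]$, so $0\le\partial\mu\le\Var J/\alpha\le\phi\mu/\alpha^2$. Hence $\partial p^*=\partial\log h(d)-\partial\mu/\mu$ is bounded.

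(b) Take $\partial=\partial_\beta$, so that $S(j+1)-S(j)\ge j/(\phi n)$. Both $S(j)$ and $\phi j+g(j)$ are nondecreasing, so their covariance is nonnegative. Together with \eqref{eq:stein}, this gives
\[
(1+\phi)\Cov(J,S(J))\ge\Cov(J-g(J),S(J))=\E\big[g(J)(S(J+1)-S(J))\big]\ge\frac{\mu_d\mu_{d+1}}{\phi n}.
\]
Therefore
\[
-\partial_\beta p^*\ge\frac{\mu_{d+1}}{(1+\phi)\phi n}-\frac d{\alpha n}.
\]
If $d\le n/4$ and $n\ge2$, then $n-d-1\ge n/4$. For $\tau\ge1/2$, \eqref{eq:lam} then gives $\mu_{d+1}\ge\alpha n/(8(e+\phi))$. Choose $x_0$ small enough.

(c) Since $\lambda^*=\E h(d+J)/e$, we have $e^{1-p^*}\le\max_{i\ge d}h(i)/h(d)$. If $h$ is nonincreasing from $d$ on, the ratio is $1$. Otherwise $\beta>\alpha$ and $h(d)\ge h(0)$, and the ratio is at most $(\alpha+\beta)^2/(4\alpha\beta)\le81/32<e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:id}]
The process $V(D(t),1-t)$ goes from $V(0,1)$ to $0$. By \eqref{eq:dZ} it has drift $-\lambda^*$, and it jumps by $1-p^*$ at each purchase or gift. Hence
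\[
V(0,1)=\E\int_0^1\big(\lambda^*+\lambda(p^*-1)\big)dt+\E\sum_{\rm gifts}(p^*-1).
\]
Subtract the expected net revenue $\E\int\lambda p\,dt-\E\sum_{\rm gifts}\chi$ and use $p^*-p=\log(\lambda/\lambda^*)$. This proves the identity.

Maximizing over $\lambda$ shows that $\lambda f-\ell(\lambda,\lambda^*)\le\lambda^*(e^f-1)$. Integrate, and use $\lambda^*\le\phi n$ and the monotonicity of $f(D(\cdot))$, to get \eqref{eq:young}. The last claim is the case $f=1$.
\end{proof}

\paragraph{The effect of splitting a market.}
The $j$th term of $Z(0,1)$ is $\binom nje^{-j}\prod_{i<j}(\alpha+\beta i/n)$. By Stirling's formula its logarithm is $n\psi(j/n)+O(\log n)$, where
\[
\psi(x)=-x\log x-(1-x)\log(1-x)-x+\int_0^x\log(\alpha+\beta y)\,dy.
\]
So $V(0,1)=n\max\psi+O(\log n)$. This justifies the claim in the introduction that cutting a market in two moves the benchmark by $O(\log m)$.

\section{Upper Bound Proofs}\label{app:up}

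\subsection{Step 1: Proof of Lemma \ref{lem:est}}

Let $M_k$ be the $k$th summand of $M$. Put $\Gamma_k=\E M_k$ and $\Gamma=\sum_k\Gamma_k$.

\paragraph{Reduction to an eigenvalue bound.}
Suppose $I\ge\sum_kn_ku_k^3$ and $\lambda_{\min}(\Gamma)\ge cI$. We show that $\E|\hat\theta-\theta|^2\le C/(1+I)$ for any deterministic initial states. In one region,
\[
\tfrac d{dw}\Var N=2\Cov(N,h(N))+\E h(N)\le2\phi\Var N+\phi n,
\]
so $\Var N(w)\le Cnw$ for $w\le1$. The entries of $M_k$ are time integrals of $(n_k-N_k)(N_k/n_k)^j$ for $j=0,1,2$, and these are $1$-Lipschitz functions of $N_k$. Each entry thus has variance at most $Cn_ku_k^3$. By independence, $\E\|M-\Gamma\|^2\le CI$. Chebyshev's inequality now gives $M\succeq\Gamma/2$ outside an event of probability $C/I$.

The vector $\xi=U-M\theta$ is a sum of independent compensated integrals, and $\E\xi\xi^\top\preceq\phi\Gamma$. When $M\succeq\Gamma/2$,
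\[
|\hat\theta-\theta|^2\le|M^{-1}\xi|^2\le\frac{\xi^\top M^{-1}\xi}{\lambda_{\min}(M)}\le\frac CI\,\xi^\top\Gamma^{-1}\xi.
\]
Since $\E\xi^\top\Gamma^{-1}\xi\le2\phi$ and $\Theta$ is bounded, the claim follows.

\paragraph{Part (a).}
It suffices to show $\lambda_{\min}(\Gamma_k)\ge c(nu^3+u^2)$, where $n=n_k$ and $u=u_k$. Let $X=N(w)$ and $X'=N'(w')$, with $N'$ an independent copy of $N$. Expanding the determinant gives
\[
\det\Gamma_k=\frac12\int_0^u\!\!\int_0^u\E\Big[\Big(1-\frac Xn\Big)\Big(1-\frac{X'}n\Big)(X-X')^2\Big]dw\,dw'.
\]
Let $Y=\max(X,X')$. If $Y\ge1$, then $(1-Y/n)^2\ge1/4-(Y-1)/n$, because $n\ge2$. So the quantity in brackets is always at least
\[
\tfrac14(X-X')^2-Y^2(Y-1)/n.
\]
Both $X$ and $X'$ are stochastically dominated by a Poisson variable with mean $\phi nu$. Hence
\[
\E[Y^2(Y-1)]/n\le2\big((\phi nu)^3+2(\phi nu)^2\big)/n\le Cu\,(n^2u^2+nu).
\]
For $u\le1/(2\phi)$ we have $\frac d{dw}\E N\ge\alpha(n-\E N)\ge\alpha n/2$. So $\delta:=|\E X-\E X'|\ge\alpha n|w-w'|/2$. As $X-X'$ is an integer, $\E(X-X')^2\ge\max(\delta,\delta^2)$. Integrating,
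\[
\det\Gamma_k\ge(c-Cu)\,u^2(n^2u^2+nu).
\]
Choose $u_0$ small and divide by $\operatorname{tr}\Gamma_k\le2nu$.

\paragraph{Part (b).}
Let $x_k=N_k(0)/n_k$, so that $x_1\in[1/3,1/2]$ and $x_2=0$. The matrix $\Gamma_k/(n_ku)$ is within $Cu$ of $(1-x_k)(1,x_k)^\top(1,x_k)$. The sum of these two rank-one matrices is uniformly positive definite. Since $\Gamma\succeq\Gamma_1+(n_1/n_2)\Gamma_2$, we get $\lambda_{\min}(\Gamma)\ge cn_1u$ for small $u_0$. The proof of (a) gives $\lambda_{\min}(\Gamma_2)\ge cmu^3$. Apply the reduction with $I=n_1u+mu^3$. \qed

\subsection{Step 2: Proof of Lemma \ref{lem:pilot}}

We use Lemma \ref{lem:id} and Lemma \ref{lem:price}(a). During its pilot, region $k$ loses at rate at most
\[
\phi n_kA_k(\log A_k+P)+\phi n_k\le Cn_kA_k\log(eA_k).
\]
This lasts for time $t_k=v_k/A_k$. Afterwards the region loses at rate at most $Cn_k|\hat\theta-\theta|^2$, since $\ell(a,a')\le(a-a')^2/a'$. The first update occurs by time $1/m$, so the loss of this second kind before it is at most $C$. At any later time $t$, the last update took place at some $t'\ge t/2$, and $u_k(t')\ge u_k(t)/2$. Lemma \ref{lem:est}(a) gives $\E|\hat\theta-\theta|^2\le C/(1+\cI(t))$. Sum over regions and integrate. \qed

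\subsection{Step 3: Proof of Theorem \ref{thm:up}}

Dropping one of the last two terms of the denominator shows that
\begin{equation}\label{eq:int}
m\int_0^\infty\frac{dt}{I+mt^3+Kt^2}\le2W(I).
\end{equation}

\paragraph{Part (a).}
Use no pilot, and apply Lemma \ref{lem:pilot} and \eqref{eq:int} with $I=1$.

\paragraph{Part (b).}
Write $B=B^*$, $I=1+H(B)$, $G=m^{2/3}/B$ and $t_0=B/m$. Let $v$ attain $H(B)$. The pilot consists of the regions with $v_k>t_0$, with $t_k=t_0$ and $A_k=v_k/t_0$. For $t\ge t_0$ every region has $u_k(t)\ge v_k$, so $1+\cI(t)\ge(I+mt^3+Kt^2)/2$. The integral term in Lemma \ref{lem:pilot} is thus at most $B+4W(I)\le5\Phi$.

It remains to bound the subsidies. From $B\le\Phi\le(m/I)^{2/3}$ we get $I\le G^{3/2}$. With sums taken over the pilot,
\[
\sum n_kv_kA_k^2\le I/t_0^2=IG^3B\le G^{9/2}B.
\]
Since $\log A\le\frac94\log G+A^2G^{-9/2}$, it follows that
\[
\sum n_kv_k\log(eA_k)\le B\big(2+\tfrac94\log G\big)\le3\Phi.
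\]

\paragraph{Part (c).}
Let $n=m/K$. We may replace $L$ by $\min(L,m)$, which at most doubles $r$. Note that $1\le r\le3m^{2/3}\le m$. Take $A_k=L$ and $v_k=\min\{1,r/(nk)\}$. Then $\sum_kn v_k\log(eA_k)\le Cr\log^2m$. We claim that
\begin{equation}\label{eq:funnel}
\cI(t)\ge mt/(2r)\qquad\text{for }r/m\le t\le1.
\end{equation}
This bounds the integral term by $r+2r\log m$ and proves (c).

Let $\bar t=\min\{r^{-1/2},n/r\}$. For $t\ge\bar t$, \eqref{eq:funnel} follows from $\cI(t)\ge mt^3+Kt^2$. For $r/m\le t\le\bar t$, put $v=\min\{1,r/n,Lt\}$. Then $1\le r/(nv)\le K$, so at least $r/(2nv)$ regions have $u_k(t)\ge v$. Hence $\cI(t)\ge\frac r2(v^2+v/n)$, and we need $r^2(v^2+v/n)\ge mt$. Each possible value of $v$ is handled by one term of \eqref{eq:r}.
\begin{itemize}
\item If $v=Lt$, the left side is at least $t(r^3L^2/m+r^2L/n)\ge mt$, by the first term.
\item If $v=r/n$, it is at least $r^4/n^2\ge mr^{-1/2}\ge mt$, by the second term.
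\item If $v=1$, it is at least $r^2\ge m\bar t\ge mt$, by the third term.
\end{itemize}

\paragraph{Part (d).}
Make $\lfloor s/2\rfloor$ gifts in the small region at time zero, and run Algorithm \ref{alg} with no pilot. By Lemma \ref{lem:id} the gifts add at most $Cs$ to the regret. Repeating Step 2 with Lemma \ref{lem:est}(b) bounds the total by
\[
C\Big(s+m\int_0^1\frac{dt}{1+st}\Big)\le C\Big(s+\frac ms\log m\Big)\le C\sqrt{m\log m}.
\]
This completes the proof. \qed

\section{Lower Bound Proofs}\label{app:low}

\subsection{Step 1: Proof of Lemma \ref{lem:test}}

Let $\epsilon=\min\{\alpha/6,(\bar\beta-\underline\beta)/2\}/\sqrt I$. Fix $\beta\in[\underline\beta,\bar\beta-\epsilon]$ and put $\beta'=\beta+\epsilon$. Let $\sigma$ be the earlier of $t$ and the first time that $Q$ exceeds $I$. Then $Q(\sigma)\le I+1\le2I$.

At adoption level $x_k$, the ratio of the two intensities in region $k$ is $1+y_k$, where $y_k=\epsilon x_k/(\alpha+\beta x_k)$. By the likelihood formula for point processes \cite[Chapter VI]{bremaud}, the Kullback--Leibler divergence between the two laws of the history up to $\sigma$ is
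\[
\E_\beta\sum_k\int_0^\sigma\lambda_k\big(y_k-\log(1+y_k)\big)dw\le\frac{\epsilon^2}{2\alpha^2}\E_\beta Q(\sigma)\le\frac1{36}.
\]
By Pinsker's inequality their total variation distance is at most $1/8$.

Lemma \ref{lem:id} bounds the expected numbers of both purchases and gifts, and gives $\E_\beta\sum_kD_k(t)\le C(R+mt)=o(m)$. Hence the event
\[
\cE=\Big\{Q(t)\le I,\ \sum_kD_k(t)\le x_0m/2\Big\}
\]
has $\PP_\beta(\cE)\ge3/4$. On $\cE$, the regions with $D_k(t)\le x_0n_k$ contain at least $m/2$ customers.

Consider such a region at a time in $[t/2,t]$. Let $p$ be the posted price, and let $p^*,p^{*\prime}$ be the optimal prices for $\beta,\beta'$. We have $h_k\ge\alpha n_k/2$ under both parameters, and $\ell(a,a')\ge(\sqrt a-\sqrt{a'})^2$. So the two loss rates add up to at least
\[
\frac{\alpha n_k}2\Big[(e^{-p/2}-e^{-p^*/2})^2+(e^{-p/2}-e^{-p^{*\prime}/2})^2\Big]
\ge\frac{\alpha n_k}4(e^{-p^*/2}-e^{-p^{*\prime}/2})^2\ge cn_k\epsilon^2,
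\]
by Lemma \ref{lem:price}(a) and (b). Thus on $\cE$ at least one of $\cL_\beta(t)$ and $\cL_{\beta'}(t)$ is at least $cmt/I$.

For one $\eta\in\{\beta,\beta'\}$, the event $\cE\cap\{\cL_\eta(t)\ge cmt/I\}$ therefore has $\PP_\beta$-probability at least $3/8$. This event is determined by the history up to $\sigma$, so its $\PP_\eta$-probability is at least $1/4$. Hence $\E_\beta\cL_\beta(t)+\E_{\beta'}\cL_{\beta'}(t)\ge cmt/I$. Integrate over $\beta$. Finally, $\E_\beta\cL_\beta(t)\le R$ by Lemma \ref{lem:id}. \qed

\subsection{Step 2: Proof of Lemma \ref{lem:budget}}

Write $B=B^*$, $\Lambda=\Lambda(B)$, $G=m^{2/3}/B$, $\Lambda'=\min\{\Lambda,n_{\min}^2\}$ and $\Psi=B\Lambda'$. The choice of $t$ gives
\begin{equation}\label{eq:t}
mt/I=\Phi,\qquad mt^3\le I,\qquad Kt^2\le I.
\end{equation}
Let $\bar x=\sqrt{I/B}$. We attach to a purchase in state $d$ the charge
\[
f_k(d)=\frac{\Lambda'}4\min\Big\{1,\Big(\frac d{n_k\bar x}\Big)^2\Big\}\le\frac{\Psi}{4I}\Big(\frac d{n_k}\Big)^2,
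\qquad\text{and put}\qquad F_k(d)=\sum_{i<d}f_k(i).
\]
For $d\ge2$, at least $d/3$ indices $i<d$ satisfy $i\ge d/2$. Therefore
\begin{equation}\label{eq:F}
F_k(d)\ge d\,f_k(d)/12\qquad(d\ge2).
\end{equation}

\paragraph{The charge is at most logarithmic in the lead over schedule.}
Put $y=\bar x/t$. By \eqref{eq:t} and $\Lambda=1+\log G\le G$,
\[
y^4=\frac1{B^2}\cdot\frac It\cdot\frac I{t^3}\ge\frac{m^2}{B^2\Phi}=\frac{G^3}\Lambda\ge G^2.
\]
So $y\ge1$ and $\Lambda'\le1+2\log y$. Write $z=d/(n_kt)$. The function $(1+2\log y)/y^2$ is decreasing on $[1,\infty)$, so
\[
4f_k(d)\le(1+2\log y)\min\{1,z^2/y^2\}\le1+2\log\max\{1,z\}.
\]
Using $e^f-1\le fe^f$, we conclude that
\begin{equation}\label{eq:ef}
e^{f_k(d)}-1\le2\max\{1,\sqrt z\}\,f_k(d).
\end{equation}

\paragraph{Very small regions.}
Call a region \emph{exceptional} if $n_k^2<\Psi/(2I)$. We claim that these regions have total size at most $I$, so they contribute at most $I$ to $Q(t)$.

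If $I\ge B/2$ there are none, because $\Lambda'\le n_{\min}^2$. Suppose $I<B/2$. Each exceptional region has size at most $\sqrt{B\Lambda}\le B$, by \eqref{eq:Phibasic}. If their total size exceeded $B$, some subset would have total size in $[B/2,B]$. Setting $v_k=1$ on that subset would give $H(B)\ge B/2>I$, a contradiction. So their total size is at most $B$, and hence at most $H(B)\le I$.

\paragraph{The expected charge.}
Fix a region that is not exceptional. Inequality \eqref{eq:young} reads
\[
\E F_k(D_k(t))\le R_k+\E\big[\phi n_kt\,(e^{f_k(D_k(t))}-1)\big].
\]
Let $z_0=\max\{1,(48\phi)^2\}$. We bound the quantity in brackets according to the value $d=D_k(t)$.
\begin{itemize}
\item If $z\le z_0$, it is at most $C(\Psi/I)n_kt^3$, by \eqref{eq:ef}.
\item If $z>z_0$ and $d\ge2$, it is at most $2\phi\,d f_k(d)/\sqrt z\le F_k(d)/2$, by \eqref{eq:ef} and \eqref{eq:F}.
\item If $z>z_0$ and $d=1$, then $n_kt<1$ and $f_k(1)\le\Psi/(4In_k^2)\le1/2$. The quantity is at most $2\phi n_ktf_k(1)$. By Lemma \ref{lem:id}, $\PP(D_k(t)=1)\le R_k+2\phi n_kt$. This case therefore contributes at most $\phi R_k+\phi^2(\Psi/I)t^2$ to the expectation.
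\end{itemize}
Moving $\E F_k/2$ to the left side gives
\[
\E F_k(D_k(t))\le C\big(R_k+(\Psi/I)(n_kt^3+t^2)\big).
\]
Sum over the regions that are not exceptional, and use $R\le\Psi$ and \eqref{eq:t}. By Markov's inequality, $\sum_kF_k(D_k(t))\le C\Psi$ with probability at least $7/8$.

\paragraph{From charge to information.}
Work on this event, and consider the regions that are not exceptional. If $D_k(t)\le\max\{1,n_k\bar x\}$, the region contributes exactly $(4I/\Psi)F_k(D_k(t))$ to $Q(t)$. Together such regions contribute at most $CI$.

Each remaining region has $F_k(D_k(t))\ge\Lambda'D_k(t)/48$, by \eqref{eq:F}. So these regions have made at most $CB$ sales in total. By \eqref{eq:H}, their contribution is at most
\[
\sum D_k(t)^3/n_k^2\le H(CB)\le C^3I.
\]
Adding the three contributions proves the lemma. \qed

\subsection{Step 3: Proof of Lemma \ref{lem:floor}}

The floor gives $\lambda_k\le\phi Ln_k$. Without gifts, for $j\ge0$,
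\[
\E\binom{D_k(t)}{j+1}=\E\int_0^t\binom{D_k(w)}j\lambda_k(w)\,dw\le\phi Ln_kt\,\E\binom{D_k(t)}j.
\]
Since $\sum_{i<d}i^2=2\binom d3+\binom d2$, it follows that
\[
\E Q(t)\le2(\phi Lt)^2\sum_k\E D_k(t)+\phi Lt\sum_k\E D_k(t)/n_k.
\]
Now use $\sum_k\E D_k(t)\le R+2\phi mt$ and $\E D_k(t)\le\phi Ln_kt$.

With gifts, let $g_k$ and $X_k$ be the numbers of gifts and purchases by time $t$. Then $D_k(t)^2/n_k\le2g_k+2X_k^2/n_k$. Lemma \ref{lem:id} gives $\E\sum_kg_k\le CR$, and $X_k$ is stochastically dominated by a Poisson variable with mean $\phi Ln_kt$. Hence
\[
\E Q(t)\le\phi Lt\sum_k\E D_k(t)^2/n_k\le C(Rt+mt^3+Kt^2),
\]
as claimed. \qed

\subsection{Step 4: Proof of Theorem \ref{thm:low}}

In each part we choose a target $\Psi\le m^{2/3}$ and show that $R\le\Psi$ implies $R\ge c\Psi$.

\paragraph{Part (a).}
Let $L<\infty$, $\Psi=W(1)/L$ and $t=\Psi/m$. Lemma \ref{lem:floor} gives
\[
\E Q(t)\le C(L^2\Psi^3+KL^2\Psi^2)/m^2\le C.
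\]
By Markov's inequality, Lemma \ref{lem:test} applies with a constant $I$, and gives $R\ge c\Psi$.

\paragraph{Part (b).}
Take $\Psi$, $I$ and $t$ as in Step 2. Since $I\le2m^{2/3}$, we have $t\le2m^{-1/9}$. Lemmas \ref{lem:budget} and \ref{lem:test} give $R\ge cmt/I=c\Phi\ge c\Psi$. By \eqref{eq:Phibasic}, $\Psi\ge\Phi\min\{1,n_{\min}^2/\log m\}$.

\paragraph{Part (c).}
Let $n=m/K$. For $L<\infty$, let $\Psi$ be the first term of \eqref{eq:r}, and let $t=\Psi/m$. Lemma \ref{lem:floor} gives $\E Q(t)\le C(L^2\Psi^3+KL\Psi^2)/m^2\le C$, so $R\ge c\Psi$ as in (a).

Also $\cR_b\ge\cR_\infty\ge c\Phi/\log m$, so it remains to compare $\Phi$ with the other two terms. The third is covered by \eqref{eq:Phibasic}, and it dominates the second when $K\ge m^{3/5}$. When $K\le m^{3/5}$, we have $W(I)=(m/I)^{2/3}$ for all $I\ge1$. Since $H(B)\le B^3/n^2$,
\[
\Phi\ge\Big(\frac m{1+\Phi^3/n^2}\Big)^{2/3}.
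\]
This gives $\Phi\ge c\min\{m^{2/3},(mn^2)^{2/9}\}=c\,m^{2/3}K^{-4/9}$.

\paragraph{Part (d).}
Let $\Psi=\sqrt{m\log m}$. For $m^{-1/2}\le t\le m^{-1/4}$ and $K\le m^{3/4}$, Lemma \ref{lem:floor} gives $\E Q(t)\le C\Psi t$. Lemma \ref{lem:test} then applies with $I$ a constant multiple of $\Psi t\ge1$, and yields $\int\E_\beta\cL_\beta(t)\,d\beta\ge cm/\Psi$. The range contains at least $c\log m$ powers of two, and their intervals $(t/2,t]$ are disjoint. Summing and using Lemma \ref{lem:id} gives $R\ge cm\log m/\Psi=c\Psi$. \qed

\section{Proof of Corollary \ref{cor:one}}

Under either hypothesis $n_{\min}\ge\sqrt{\log m}$, so $\cR_\infty\asymp\Phi$. Because $B^*$ is the crossing point of an increasing and a nonincreasing function,
\[
\Phi\asymp\inf_{0<B\le m^{2/3}}\big[B\Lambda(B)+W(1+H(B))\big].
\]
Let $\vn=(s,m-s)$. Then $W(I)=(m/I)^{2/3}$. For $B\le m^{2/3}$ the larger region adds at most $4$ to $H(B)$, so $1+H(B)\asymp1+\min\{s,B^3/s^2\}$. With $B_0=(ms^2)^{2/9}$ this gives
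\[
W(1+H(B))\asymp\min\{m^{2/3},\ (m/s)^{2/3}+B_0^3/B^2\}.
\]
Put $\Lambda_0=\Lambda(B_0)\asymp\log(m/s)$. We claim that the infimum of $B\Lambda(B)+B_0^3/B^2$ has order $B_0\Lambda_0^{2/3}$. For the upper bound take $B=B_0\Lambda_0^{-1/3}$, which has $\Lambda(B)\le2\Lambda_0$. For the lower bound, the expression is at least $B_0\Lambda_0$ when $B\ge B_0$, and at least $B\Lambda_0+B_0^3/B^2\ge B_0\Lambda_0^{2/3}$ when $B\le B_0$. Both $(m/s)^{2/3}$ and $B_0\Lambda_0^{2/3}$ are at most $m^{2/3}$, so the stated formula follows. Balancing its two terms gives the best $s$.

Finally, suppose $n_{\min}\ge m^{1/4}$, so that $K\le m^{3/4}$. If $B^*\ge m^{5/12}$, then $\Phi\ge m^{5/12}$ and we are done. Otherwise $\Lambda(B^*)\ge\frac14\log m$, so $B^*\le4\Phi/\log m$, and
\[
\Phi\ge W(2B^*)\ge c\min\big\{(m\log m/\Phi)^{2/3},\ m^{5/12}\big\}.
\]
Hence $\Phi\ge c(m\log m)^{2/5}$. \qed

\end{document}
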